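# THE COST OF AN UNKNOWN DIMENSION REDUCTION IN COMBINING TREATMENT EFFECT ESTIMATES

Claude

*Autonomous unpublished manuscript*

The TEEM method of Rolling, Yang, and Velez (2019) compares estimates of a conditional treatment effect on nearby treatment-control pairs. With $p$ covariates, its risk bound contains the term $(\log n/n)^{1/p}$. Those authors therefore suggest pairing on an estimated low-dimensional projection, and they support the suggestion by simulation. We ask how much is lost because the projection is unknown.

The loss can be a power of $n$, and the power depends on whether the errors are homoscedastic. Suppose the control regression function is a Lipschitz function of $d\ge4$ linear indices, and there are polynomially many candidates. Up to a factor $n^{o(1)}$, the best possible remainder in the risk bound is $n^{-4/(2+d_*)}$, where $d_*$ is given in Table 1.

Table 1: Effective dimension for a Lipschitz link and $d\ge4$.

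| Setting | $d_*$ | Rate for $d=6$, $p=10$ |
|---|---|---|
| Subspace known | $d$ | $n^{-1/2}$ |
| Unknown, homoscedastic errors | $\min(p,d+2)$ | $n^{-2/5}$ |
| Unknown, heteroscedastic errors$^a$ | $\min(p,3d/2)$ | $n^{-4/11}$ |
| Unknown, weights that ignore the outcomes$^b$ | $\min(p,2d-2)$ | $n^{-1/3}$ |

$^a$ The lower bound requires sufficiently wide bounds on the covariate densities. $^b$ For estimating a constant effect.

Section 1 presents an algorithm and its risk bound. Section 2 gives the matching lower bounds and discusses earlier work. The results cover all $1\le d\le p$ and all Hölder exponents in $(0,1]$.

## 1. PAIRING WITH AN UNKNOWN SUBSPACE

We observe independent samples of $n$ treated and $n$ control units, with
$$Y_i=f_{T_i}(U_i)+\varepsilon_i,\qquad T_i\in\{t,c\},\quad U_i\in[0,1]^p .$$
The target is $\Delta=f_t-f_c$. The candidates $\Delta_1,\dots,\Delta_J$, $J\ge2$, are fixed functions, as they are conditionally on a separate training sample. The norm $\|\cdot\|_2$ is that of $L_2[0,1]^p$.

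### 1.1 The Algorithm

Fix $\beta\in(0,1]$, $A,L>0$, and bounds $0<\underline c<1<\overline c$ for the covariate densities. Let $\mathcal F$ consist of the functions $u\mapsto g(B^Tu)$, where $B$ is a $p\times d$ matrix with orthonormal columns, $|g|\le A$, and $|g(s)-g(s')|\le L|s-s'|^\beta$ on $\mathbb R^d$. Define
$$
\begin{aligned}
d_{\rm hom}&=\max\{2\beta,\ \min(p,\ 2d-2\beta,\ d+2\beta)\},\\
d_{\rm het}&=\max\{2\beta,\ \min(p,\ 2d-2\beta,\ 3d/2)\},\\
d_{\rm lin}&=\max\{2\beta,\ \min(p,\ 2d-2\beta)\},
\end{aligned}
$$
and
$$\rho_n(x)=n^{-4\beta/(2\beta+x)},\qquad \lambda_n(J)=\frac{\log J}{n}+\Big(\frac{\log J}{n^2}\Big)^{2\beta/(2\beta+d)}.$$

**Step 0.** Take $d_*=d_{\rm hom}$ if the control errors are assumed homoscedastic, and $d_*=d_{\rm het}$ otherwise. Write $\rho=\rho_n(d_*)$. If $d\le2\beta$ or $d_*=2d-2\beta$, carry out only Step 5. Otherwise carry out Steps 1–4 with
$$M=\max\big\{n,\ \lceil(\lambda_n(J)+\rho)^{-d/(2\beta)}\rceil\big\}.$$

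**Step 1.** Halve each group, and keep an independent Poisson$(n/4)$ number of units from each half. If a half is too small, return $\Delta_1$. This gives two samples $\mathbf Z^{(1)}$ and $\mathbf Z^{(2)}$, each containing both groups.

**Step 2.** Let $\mathcal B$ be an $n^{-1/\beta}$-net of the matrices $B$, with $\log|\mathcal B|=O(\log n)$. Let $\Gamma$ be a Hilbert curve, that is, a $(1/d)$-Hölder map from $[0,1]$ onto $[-\sqrt p,\sqrt p]^d$. For each $B\in\mathcal B$, cut the cube into $M$ cells of equal volume at the quantiles of $u\mapsto\min\Gamma^{-1}(B^Tu)$. This is possible because the level sets have volume zero. Call the partition $\pi_B$.

**Step 3.** For a partition $\pi$, a sample, and a list of candidates, define the *pair fit* as follows. In every cell containing both groups, draw one treated unit $(U,Y)$ and one control $(U',Y')$ at random. Select the candidate minimizing $\sum[Y-Y'-\Delta_j(U)]^2$.

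**Step 4.** Use the first case that applies.

(a) *If $d_*=p$*, run the pair fit on $\mathbf Z^{(1)}$ for every $\pi_B$. Choose among the winners by a pair fit on $\mathbf Z^{(2)}$. For this last fit, construct the partition as in Step 2 with $d=p$, $B=I_p$, and $M'=\lceil\rho^{-p/(2\beta)}\rceil$ cells.

(b) *If $d_*=d+2\beta$*, draw two controls of $\mathbf Z^{(1)}$ from each cell of $\pi_B$ that has at least two. Let $\widehat B$ minimize the average squared difference of their outcomes, an empty average being infinite. Return the pair fit for $\pi_{\widehat B}$ on $\mathbf Z^{(2)}$.

(c) *If $d_*=3d/2$*, send each control of $\mathbf Z^{(1)}$ to a base layer with probability $1/2$, and otherwise to one of $R=\lceil\log n\rceil$ equally likely reserve layers. For each ordered pair $(B,B')$, draw two base controls from each cell of $\pi_B$ that has at least two. Within each cell of $\pi_{B'}$, give the $k$th drawn control a random partner from reserve layer $k$ in that cell, if there is one. When a drawn pair has outcomes $Y_1,Y_2$ and both members have partners, call the partners' outcomes $Y_3,Y_4$. Summing over these quadruples, put
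$$D(B,B')=\sum(Y_1-Y_2)(Y_3-Y_4).$$
Say that $B$ beats $B'$ if $D(B,B')<D(B',B)$, breaking ties arbitrarily. Let $\widehat B$ have the most wins, and return the pair fit for $\pi_{\widehat B}$ on $\mathbf Z^{(2)}$.

**Step 5.** For $j<k$, put $\phi=\Delta_j-\Delta_k$. Choose control weights with $|w_i|\le(\overline c/\underline c)|\phi(U_i)|$ to minimize
$$\sup_{f\in\mathcal F}\frac1n\Big|\sum_{T_i=t}\phi(U_i)f(U_i)-\sum_{T_i=c}w_if(U_i)\Big|.\tag{1}$$
Set $S_{jj}=0$ and
$$S_{jk}=-S_{kj}=\frac1n\sum_{T_i=t}\phi(U_i)\Big[Y_i-\frac{\Delta_j(U_i)+\Delta_k(U_i)}2\Big]-\frac1n\sum_{T_i=c}w_iY_i .$$
Return the candidate $j$ minimizing $\max\{\|\Delta_j-\Delta_k\|_2:S_{jk}\le0\}$.

Step 4(b) judges a projection by the residual variance it leaves. Under heteroscedasticity this comparison is biased, since different projections average the variance function with different weights. Step 4(c) never squares an outcome, but it needs four linked units, and these are much rarer than pairs.

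### 1.2 Risk Bound for the Estimator

**Regularity Conditions**

1. Covariates: Within each group the observations are i.i.d. The covariate densities $p_t$ and $p_c$ take values in $[\underline c,\overline c]$.
2. Errors: $\mathbb E(e^{s\varepsilon_i}\mid U_i)\le e^{\overline\sigma^2s^2/2}$ for all real $s$.
3. Boundedness: $|f_t|\le A$, and $|\Delta_j|\le2A$ for every $j$.
4. Dimension reduction: $f_c\in\mathcal F$, with unknown matrix $B_0$.
5. Homoscedasticity (assumed only where stated): The conditional variance of the control errors is an unknown constant.

**Theorem 1.** *Let $d_*=d_{\rm het}$ under conditions 1–4, or $d_*=d_{\rm hom}$ under conditions 1–5. The output $\widehat\Delta$ of the algorithm satisfies*
$$\mathbb E\|\Delta-\widehat\Delta\|_2^2\le C\Big\{\min_j\|\Delta-\Delta_j\|_2^2+\lambda_n(J)+\rho_n(d_*)\log^2n\Big\},$$
*where $C$ depends only on $p,d,\beta,A,L,\underline c,\overline c$, and $\overline\sigma$.*

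*Proof.* See the Appendix.

**Remarks**

1. If $B_0$ is known, the same proof gives the remainder $\lambda_n(J)$ up to logarithms. The additional term for an unknown subspace does not grow with $J$.
2. For a Lipschitz link and $d\le2$, the additional term is only $\log^2n/n$. For $d\ge4$ and $p\le d+2$, it is of the same order as the rate obtained by pairing on all $p$ covariates, up to logarithms.
3. The algorithm is meant to establish the rate. It uses $d$, $\beta$, and the constants defining the model, and its net is too large for routine computation.

## 2. LOWER BOUNDS

### 2.1 Arbitrary Estimators

In the next theorem one candidate is exactly correct, so enlarging the leading constant in Theorem 1 cannot improve the remainder. The estimator need not be a combination of the candidates.

**Theorem 2.** *Fix $\epsilon>0$ and consider either of the following models.*

*(a) Conditions 1–5 hold, the errors are $N(0,\overline\sigma^2)$, and $d_*=d_{\rm hom}$.*

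*(b) Conditions 1–4 hold, $d_*=d_{\rm het}$, $\underline c\le1/\kappa$, and $\overline c\ge\kappa$, where $\kappa$ is a constant depending only on $p,d,\beta$.*

*There is $c>0$ such that, for all large $n$ and all $2\le J\le e^n$, some list of $J$ candidates satisfies*
$$\inf_{\widehat\Delta}\ \sup_{P:\ \Delta\in\{\Delta_1,\dots,\Delta_J\}}\mathbb E\|\Delta-\widehat\Delta\|_2^2\ge c\big\{\lambda_n(J)+n^{-\epsilon}\rho_n(d_*)\big\}.$$
*The factor $n^{-\epsilon}$ can be omitted when $d_*<2d-2\beta$.*

*Proof.* See the Appendix.

### 2.2 Weights That Ignore the Outcomes

Suppose $\Delta$ is a constant $\tau$. Applying Theorem 1 to a grid of $n$ constants gives the rate $\rho_n(d_*)$ up to logarithms. The second term in Theorem 2 is obtained from two constant candidates, so this exponent is optimal.

Call an estimator *linear* if it equals $w_0+\sum_iw_iY_i$, with weights depending only on the covariates, the group labels, and independent randomization. This includes matching and weighting estimators whose design is fixed before the outcomes are seen.

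**Theorem 3.** *Assume conditions 1–4, with or without condition 5, and let $\Delta$ be constant. For each $\epsilon>0$ and all large $n$, the minimax mean squared error among linear estimators lies between $cn^{-\epsilon}\rho_n(d_{\rm lin})$ and $C\rho_n(d_{\rm lin})\log^2n$.*

*Proof.* See the Appendix.

**Remarks**

4. The lower bounds use only two possible subspaces. In Theorem 2(a) the densities may be arbitrarily close to uniform. The additional loss in Theorem 2(b) is exhibited by binary outcomes. We have not determined the heteroscedastic exponent for nearly uniform densities or for Gaussian errors.
5. Luo and Zhu (2020) and Huang and Yang (2022) study treatment effects after dimension reduction under smoothness conditions. In single-index regression, Gaïffas and Lecué (2007) attain the known-index rate by aggregating over a grid of directions, as in Step 2. Theorem 2 shows that the analogous statement for treatment effects fails for polynomially many candidates whenever $2\beta<d<p$.
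6. Lan and Syrgkanis (2024) combine treatment effect estimates with leading constant one and remainder $\log J/n$ plus a product of nuisance errors. Condition 1 does not allow uniformly consistent estimation of the propensity score. With the usual regression rate, that product is then bounded only by $n^{-2\beta/(2\beta+d)}$, which is polynomially larger than each $\rho_n(d_*)$.
7. The benefit of keeping only very close pairs, and the form of $\lambda_n(J)$, go back to Gao and Han (2020); see also Kennedy et al. (2024). Step 4(b) is the difference statistic of Rice (1984), in the close-pair form of Robins et al. (2008). Step 5 joins minimax balancing (Kallus, 2020) to selection by tests (Birgé, 2006).
8. Aronow and Lopatto (2026) and Hou and Li (2026) determine exponents under rough designs for the error variance and for pointwise treatment effects, respectively, without an unknown subspace. Like Aronow and Lopatto, we match density-weighted moments on small connected groups of observations. Our priors rest on the linear independence of graph homomorphism counts (Lovász, 2012), which Lemma 1 adapts.

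## APPENDIX

Constants $c,C$ may change between occurrences, and $n$ is taken to be large.

### Proof of Theorem 1

The loss is at most $16A^2$, so we may assume $\log J\le n$ and discard events of probability $O(1/n)$. In particular, we may treat the samples of Step 1 as independent Poisson processes. We use Chernoff's bound in the following form. If the $X_i\in[0,b]$ are independent with total mean $\mu$, then with probability at least $1-2e^{-y}$,
$$\mu/2-Cby\le\sum X_i\le2\mu+Cby.\tag{A.1}$$

*The partitions.* In Steps 1–4 we have $2\beta<d\le d_*<2d-2\beta$. Hence $n\le M\le2\rho^{-d/(2\beta)}$. Also $\lambda_n(J)^{1+d/(2\beta)}\ge n^{-2}\log J$ and $\rho^{1+d/(2\beta)}\ge n^{-2}$, so
$$M^{-2\beta/d}+M\log(nJ)/n^2\le C\{\lambda_n(J)+\rho\log n\}.\tag{A.2}$$
For a partition $\pi$, let $V_1$ be uniform on the cube and $V_2$ uniform on the cell of $V_1$. Put
$$\mathcal E(\pi)=\mathbb E[f_c(V_1)-f_c(V_2)]^2.$$
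The cells of $\pi_B$ correspond to intervals whose lengths $l_1,\dots,l_M$ sum to one. On the $k$th cell, $f_c$ oscillates by at most $C(l_k^{\beta/d}+\|B-B_0\|^\beta)$. By Jensen's inequality, the net point $B_*$ nearest to $B_0$ satisfies
$$\mathcal E(\pi_{B_*})\le C(M^{-2\beta/d}+n^{-2}).\tag{A.3}$$

*The pair fit.* Let $\nu=n^2/M$. Different cells yield pairs independently, each with probability of order $(n/M)^2$. Given that a cell yields a pair, its covariates are independent, with densities of order $M$ on the cell. Thus, for every $\Phi\ge0$,
$$c\nu\,\mathbb E\Phi(V_1,V_2)\le\mathbb E\sum_{\rm pairs}\Phi(U,U')\le C\nu\,\mathbb E\Phi(V_1,V_2).\tag{A.4}$$
The same holds for pairs of controls.

Write $Y-Y'=\Delta(U)+b+e$, where $b=f_c(U)-f_c(U')$ and $e$ is the difference of the errors. Let $L_j=\sum[\Delta(U)-\Delta_j(U)]^2$. If $\hat\jmath$ is selected from a list $\mathcal J$ whose best member is $j_*$, then
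$$L_{\hat\jmath}-L_{j_*}\le2\sum(b+e)[\Delta_{\hat\jmath}(U)-\Delta_{j_*}(U)].$$
Apply the Cauchy–Schwarz inequality to the terms in $b$, and a conditional sub-Gaussian union bound to those in $e$. This gives
$$\sqrt{L_{\hat\jmath}}\le\sqrt{L_{j_*}}+2\Big(\sum b^2\Big)^{1/2}+C\sqrt{\log(n|\mathcal J|)}.$$
By (A.1) and (A.4), applied to every $L_j$ and to $\sum b^2$,
$$\|\Delta-\Delta_{\hat\jmath}\|_2^2\le C\big\{\|\Delta-\Delta_{j_*}\|_2^2+\mathcal E(\pi)+M\log(n|\mathcal J|)/n^2\big\}.\tag{A.5}$$

*Step 4(a).* By (A.2), (A.3), and (A.5), the winner for $B_*$ obeys the required bound. The last fit compares polynomially many candidates on an independent sample. Its partition has $M'\ge n$ cells and $\mathcal E\le C\rho$, and $M'/n^2\le2\rho$. Another application of (A.5) finishes this case.

*Step 4(b).* Here $\nu\ge\rho^{-2}/2$. By (A.1), every $\pi_B$ yields between $c\nu$ and $C\nu$ pairs. Given the covariates, their squared differences are independent and uniformly subexponential, with means $2\sigma_c^2+b^2$, where $\sigma_c^2$ is the control variance. Bernstein's inequality, (A.1), and (A.4) show that the averages $\hat v_B$ satisfy
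$$c\,\mathcal E(\pi_B)-C\rho\sqrt{\log n}\le\hat v_B-2\sigma_c^2\le C\mathcal E(\pi_B)+C\rho\sqrt{\log n}$$
for all $B\in\mathcal B$. Hence $\mathcal E(\pi_{\widehat B})\le C\{\mathcal E(\pi_{B_*})+\rho\sqrt{\log n}\}$, and (A.5) applies.

*Step 4(c).* The probability that any cell of any partition holds more than $R$ base controls is at most $|\mathcal B|M\overline c^{\,R}/R!=O(1/n)$. We may therefore suppose there are infinitely many reserve layers of the same intensity.

Fix $(B,B')$. Each drawn control searches a different combination of cell and layer, so different cells of $\pi_B$ yield quadruples independently. The analogue of (A.4) holds with $\nu'=n^4/(M^3R^2)$ and reference points $V_1,\dots,V_4$, where $V_3,V_4$ are uniform on the $\pi_{B'}$-cells of $V_1,V_2$. Put
$$\delta=\sqrt{\log n/\nu'}\le C\rho\log^{3/2}n,\qquad x_B=\mathcal E(\pi_B)+\delta .$$
A summand of $D(B,B')$ is subexponential with conditional mean $b^2+bz$, where
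$$b=f_c(U_1)-f_c(U_2),\qquad z=[f_c(U_3)-f_c(U_1)]-[f_c(U_4)-f_c(U_2)].$$
By (A.1), there are at most $C\nu'$ summands, and
$$cx_B-C\delta\le\frac1{\nu'}\sum b^2\le Cx_B,\qquad\frac1{\nu'}\sum z^2\le Cx_{B'}.$$
Since $\delta\le\sqrt{x_Bx_{B'}}$, the Bernstein and Cauchy–Schwarz inequalities give, simultaneously for all $B,B'$,
$$cx_B-C\sqrt{x_Bx_{B'}}\le D(B,B')/\nu'\le Cx_B+C\sqrt{x_Bx_{B'}}.$$
Consequently $x_B\le Cx_{B'}$ whenever $B$ beats $B'$. Now $\widehat B$ equals $B_*$, beats it, or beats a matrix that beats it, since otherwise $B_*$ would have more wins. Thus $x_{\widehat B}\le Cx_{B_*}$, and (A.5) applies.

*Step 5.* Here $\rho=n^{-\min(1,2\beta/d)}$. The weights $w_i=(\phi p_t/p_c)(U_i)$ are feasible, and they give the two sums in (1) equal expectations. The minimum of (1) is therefore at most the sum of two suprema of centered empirical processes. Each is indexed by $\{\tilde\phi f:f\in\mathcal F\}$ for some $|\tilde\phi|\le C|\phi|$.

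The sup-norm entropy of $\mathcal F$ at scale $s$ is $O(s^{-d/\beta})$. Symmetrization and chaining bound each expected supremum by
$$C\|\phi\|_2\Big(n^{-\beta/d}+n^{-1/2}\int_{n^{-\beta/d}}^{C}s^{-d/(2\beta)}ds\Big)\le C\|\phi\|_2\sqrt\rho\,\log n.$$
By Talagrand's inequality (Bousquet, 2002), each supremum exceeds twice its mean by at most $C(\|\phi\|_2\sqrt{y/n}+y/n)$, except with probability $e^{-y}$. By condition 2 and (A.1), the contribution of the errors to $S_{jk}$ is bounded by this same quantity, except with probability $Ce^{-y}$.

The remaining part of $S_{jk}$ is the treated-sample mean of
$$\phi(\Delta-\Delta_j)+\phi^2/2\ \ge\ \phi^2/4-(\Delta-\Delta_j)^2 .$$
Take $y=\log(nJ^2)$ and use (A.1). For all $j,k$,
$$S_{jk}\ge c\|\Delta_j-\Delta_k\|_2^2-C\{\|\Delta-\Delta_j\|_2^2+\rho\log^2n+y/n\}.$$
This bounds the criterion of Step 5 at the best candidate $j_*$. One of $S_{\hat\jmath j_*}$ and $S_{j_*\hat\jmath}$ is nonpositive, so $\|\Delta_{\hat\jmath}-\Delta_{j_*}\|_2$ is at most that criterion. The triangle inequality completes the proof. ■

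### Construction of the Priors

We attach random labels to two lattices, one for each possible subspace. The design density will depend on the labels, so observing a group of covariates tilts their distribution. The first two lemmas show how freely these tilts can be prescribed.

A *pattern* $G$ is a finite family of *edges*, with repetitions allowed. Each edge $e$ has a mark $T_e\in\{t,c\}$ and consists of $2^d$ vertices from side 1 and $2^d$ from side 2. Isomorphisms preserve sides and marks, and *invariant* means invariant under isomorphisms.

A *scheme* consists of a finite label set $\mathcal X$, a function $\gamma:\mathcal X\to\mathbb R$, and two strictly positive kernels $W_t,W_c$. The kernels are functions of the labels of an edge, symmetric within each side. Let $P_G$ be the law of the vertex labels $(x_v)$ with mass proportional to $\prod_eW_{T_e}(x_e)$. Write $\mathbb E_G$ for its expectation and $\gamma_v=\gamma(x_v)$.

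Schemes can be superposed by taking the product of their label sets and multiplying their kernels. Their labels are then independent under every $P_G$.

**Lemma 1.** *Fix $m$. There are a label set and kernels arbitrarily close to 1 with the following property for both $k=1$ and $k=2$. The laws of $(x_{v_1},\dots,x_{v_k})$ under $P_G$ are linearly independent as $(G,v_1,\dots,v_k)$ runs over the isomorphism classes of connected patterns with at most $m$ edges and $k$ distinct ordered roots.*

*Proof.* List the classes as $G_1,\dots,G_K$. Take a large finite set $\mathcal X_0$ with distinct elements $o_1,\dots,o_k$, and regard the entries of kernels $w$ on $\mathcal X_0$ as indeterminates. Let $P_i(w)$ be the sum of $\prod_ew_{T_e}(x_e)$ over all labelings of $G_i$ that give its roots the labels $o_1,\dots,o_k$.

These polynomials are linearly independent. Indeed, suppose there is a nontrivial relation. Among the patterns in it choose one with the most vertices, and consider the monomial of an injective labeling. Any other pattern in the relation that produces this monomial must use all the same labels, and hence must use them injectively. The two labelings then define a rooted isomorphism, a contradiction.

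We can therefore find real kernels $w^1,\dots,w^K$ with $\det[P_i(w^j)]\ne0$. Let $\mathcal X$ contain $K$ disjoint copies of $\mathcal X_0$. For kernels on $\mathcal X$, form the matrix whose $(i,j)$ entry is the unnormalized mass of the event that the roots of $G_i$ receive the $j$th copy of $(o_1,\dots,o_k)$.

If the kernels equal $w^j$ on copy $j$ and vanish elsewhere, connectedness makes this matrix $[P_i(w^j)]$. Its determinant is thus a nonzero polynomial in the kernel entries. For $\mathcal X$ large enough this holds for both values of $k$. The product of the two determinants cannot vanish throughout a neighborhood of the constant kernel. ■

Let $\mathcal S$ be the finite-dimensional space of invariant symmetric arrays $\Sigma_G(v,v')$, where $G$ is connected with at most three edges and $v,v'$ lie on the same side. Let $\mathcal C\subset\mathcal S$ consist of the arrays $\mathbb E_G\gamma_v\gamma_{v'}$ arising from schemes in which $(\gamma_v)$ and $(-\gamma_v)$ have the same law under every $P_G$. By scaling and superposition, $\mathcal C$ is a convex cone.

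**Lemma 2.** *If $a_G(v)$ and $b_G(v)$ are positive and invariant, then $a_G(v)a_G(v')+b_G(v)^2I(v=v')$ is an interior point of $\mathcal C$.*

*Proof.* Let $\theta_G(v,v')$ be symmetric and invariant, and supported on distinct vertices of the same side that share an edge. Let $\mathbb E^\theta_G$ refer to signs $\eta_v$ with mass proportional to
$$\prod_e\exp\Big\{\sum_{\{v,v'\}\subset e}\theta_G(v,v')\eta_v\eta_{v'}\Big\}.$$
We first show that the closure of $\mathcal C$ contains
$$a_G(v)a_G(v')+b_G(v)b_G(v')\,\mathbb E^\theta_G\eta_v\eta_{v'}.\tag{A.6}$$

Superpose $N$ copies of the kernels of Lemma 1, with $m=3$. Under $P_G$, the labels of one vertex, or of a pair, form an i.i.d. sample from a law that identifies the rooted pattern. There are thus uniformly bounded functions $\hat a,\hat b,\hat\theta$ of these labels, with $\hat\theta$ symmetric, that converge in probability to $a_G,b_G,\theta_G$ as $N\to\infty$.

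Add two signs $\omega_v,\eta_v$ to each label, put $\gamma_v=\hat a\omega_v+\hat b\eta_v$, and multiply the kernel of an edge by
$$\{I(\omega\text{ is constant on }e)+1/N\}\exp\Big\{\sum_{\{v,v'\}\subset e}\hat\theta\,\eta_v\eta_{v'}\Big\}.$$
The exponential is bounded above and below uniformly in $N$, so the convergence in probability persists. In the limit $\omega$ is one common sign, independent of $\eta$. This proves the claim.

Next, differentiate (A.6) in $(a,b,\theta)$ at $\theta=0$. We show that the derivative maps onto $\mathcal S$. Variations of $b$ change the diagonal entries arbitrarily. Variations of $\theta$ change arbitrarily the entries of distinct vertices sharing an edge. Neither affects any other entry.

For the other entries, fix a side, number the edges, and let $S(v)\subset\{1,2,3\}$ be the set of edges containing $v$. These entries have $S(v)\cap S(v')=\emptyset$, and by invariance they depend only on the two sets. Varying $\log a_G(v)$ by $\alpha_{S(v)}$, we must solve
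$$\alpha_S+\alpha_{S'}=z_{SS'}\qquad(S,S'\text{ nonempty and disjoint})$$
for given $z$. Put $z_{SS'}=0$ when a set does not occur, and $\alpha_{\{1,2,3\}}=0$. The three equations between singletons determine $\alpha_{\{1\}},\alpha_{\{2\}},\alpha_{\{3\}}$. Each two-element set occurs in exactly one further equation. There is therefore a unique solution, and uniqueness makes it invariant.

By the submersion theorem, the stated array is interior to the closure of $\mathcal C$. A convex set in a finite-dimensional space has the same interior as its closure. ■

We now place patterns in the cube. Put $p'=\min(p,2d)$, $I_1=\{1,\dots,d\}$, and $I_2=\{p'-d+1,\dots,p'\}$. Let $1/h$ be an integer. Choose a smooth $\varphi$, positive on $(-1,1)$ and zero elsewhere, with $\sum_{z\in\mathbb Z}\varphi(x-z)^2=1$. For a vertex $v=(k,z)$, with side $k\in\{1,2\}$ and $z\in\{0,\dots,1/h\}^d$, define
$$\psi_v(u)=\prod_{l=1}^d\varphi\big((u_{I_k})_l/h-z_l\big)^2,\qquad\chi_v=\sqrt{\psi_v(2-\psi_v)},\qquad\Psi_v=(\psi_v,\chi_v).$$
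These functions have gradients of order $1/h$. Summing over either side gives $\sum\psi_v=1$ and $\sum|\Psi_v|^2=2$. Almost every $u$ determines an edge $e(u)=\{v:\psi_v(u)>0\}$, so marked points $(u_i,T_i)$ determine a pattern.

A *side-$k$ cluster* is a connected class of edges under the relation of sharing a side-$k$ vertex. Its vertices are the side-$k$ vertices of those edges. Each edge joins its side-1 cluster to its side-2 cluster. Call the pattern a *tree* if the resulting bipartite multigraph is a tree. Connected subpatterns of a tree are trees.

In the next lemma the vertices have independent labels, $W_T(u)$ is a function of $u$ and the labels in $e(u)$, and $P_G$ is the law tilted by $\prod_iW_{T_i}(u_i)$. The fields have the form
$$X_k(u)=\sum_{v\text{ on side }k}\Psi_v(u)\cdot\xi_v,$$
where $\xi_v\in\mathbb R^2$ is a bounded function of the label of $v$. Put $F_{1i}=X_1(u_i)$ and $F_{2i}=X_2(u_i)+I(T_i=t)$.

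**Lemma 3.** *Fix $m\ge3$ and $q\ge1$. There are kernels and fields, with bounds independent of $h$, such that*
$$\mathbb E_GF_{1i}=\mathbb E_GF_{2i}\quad\text{for every edge }i\text{ of every tree with at most }m\text{ edges}.\tag{A.7}$$
*Either one of the following can also be arranged.*

*(a) The kernels are as close to 1 as desired. When $G$ is a single edge, the first $q$ moments of $F_{1i}$ and $F_{2i}$ agree.*

*(b) The kernels lie between two positive constants. For every tree with at most three edges and every set $S$ of its edges, $\mathbb E_G\prod_{i\in S}F_{1i}=\mathbb E_G\prod_{i\in S}F_{2i}$.*

*Proof.* On a tree there is a unique function $\mu_G(v)$ that is constant on clusters, has minimum zero, and whose side-1 value minus side-2 value on edge $i$ is $I(T_i=t)$. It is invariant. By Lemma 1, some scheme with kernels close to 1 has
$$\mathbb E_G\gamma_v=\mu_G(v)\tag{A.8}$$
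on all trees with at most $m$ edges.

*Part (a).* Give $(k,z)$ the color $(k,z\bmod2)$. Every edge has one vertex of each color. For each mark $T$ and each set $S$ of at least two colors, add an independent sign $y_{v,S,T}$ to each label. For a small $\epsilon_0>0$, multiply $W_T$ by
$$1+\epsilon_0\sum_S\ \prod_{v\in e:\ {\rm col}(v)\in S}y_{v,S,T},$$
and set
$$\gamma_v'=\sum_T\sum_{S\ni{\rm col}(v)}c_{{\rm col}(v),S,T}\,y_{v,S,T}.$$
Reversing $y_{\cdot,S,T}$ at all vertices of two colors in $S$ preserves every kernel. Hence $\mathbb E_G\gamma'_v=0$ always.

On a single edge with mark $T$, the product of the $\gamma_v'$ with colors in $S$ has mean $\epsilon_0\prod_{l\in S}c_{l,S,T}$, which can take any value. Choosing the coefficients in order of increasing $|S|$, we make $\tilde\gamma=\gamma+\gamma'$ satisfy
$$\mathbb E_G\prod_{v\in V}\tilde\gamma_v=\prod_{v\in V}\mu_G(v)\tag{A.9}$$
for every set $V$ of vertices of a single edge. It still satisfies (A.8).

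Let $Q_\theta$ be the signed measure on the $q+1$ Gauss–Hermite nodes that has the moments of $N(\theta,1)$ through order $q$. It is continuous in $\theta$, and $Q_0$ has positive weights. Fix $\theta>0$ so small that $Q_0+\tilde\gamma_v(Q_\theta-Q_0)$ is always a probability measure. Draw $\alpha_v$ from it and $\zeta_v$ from $Q_0$, using independent randomization, and put $\xi_v=(\alpha_v,\zeta_v)/\theta$. Then (A.8) gives (A.7).

On a single edge, $\mu_G$ takes values in $\{0,1\}$. By (A.9), the $\alpha_v$ are then independent under $P_G$, with laws $Q_{\theta\mu_G(v)}$. Since $\sum|\Psi_v|^2=2$, both $F_{1i}$ and $F_{2i}$ have the first $q$ moments of $N(I(T_i=t),2/\theta^2)$.

*Part (b).* Superpose four copies of the scheme in (A.8), and form $(3\gamma^1+4\gamma^2+5\gamma^3-6\gamma^4)/6$. The means are unchanged, and all third cumulants vanish because $3^3+4^3+5^3=6^3$. Let $\Sigma\in\mathcal S$ be the covariance array.

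By Lemma 2, $\Lambda\{1+I(v=v')\}-\Sigma$ belongs to $\mathcal C$ for a large constant $\Lambda$. Add a scheme realizing it, and call the sum $\alpha_v$. With new independent signs $\zeta_v$, put
$$X_k^0=\sum_{v\text{ on side }k}(\psi_v\alpha_v+\sqrt\Lambda\,\chi_v\zeta_v).$$
These fields satisfy (A.7) and have zero third cumulants. On trees with at most three edges,
$${\rm Cov}_G\{X^0_k(u_i),X_k^0(u_j)\}=\Lambda\{1+K_k(i,j)\},\qquad K_k(i,j)=\sum_{v\text{ on side }k}\Psi_v(u_i)\cdot\Psi_v(u_j).\tag{A.10}$$

It remains to cancel $\Lambda(K_1-K_2)$ for $i\ne j$. Add independent uniform labels $\eta_v\in\{-1,1\}^2$, and let $Z_k=\sum_{v\text{ on side }k}\Psi_v\cdot\eta_v$. Multiply both kernels by $1+\epsilon_0Z_1Z_2$, where $\epsilon_0>0$ is small enough that this factor is at least $1/2$.

A tree with two or three edges is a star or a three-edge path. Apply Lemma 2 with $b=\epsilon_0$ and
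$$a=\begin{cases}\epsilon_0&\text{on clusters with at least two edges,}\\1/\epsilon_0&\text{on the two end clusters of a three-edge path,}\\1&\text{otherwise.}\end{cases}$$
This gives a further independent scheme $\gamma'$. On these trees, $\mathbb E_G\gamma'_v\gamma'_{v'}=1$ for vertices in different clusters of the same side, and $\mathbb E_G(\gamma_v')^2=2\epsilon_0^2$ on clusters with at least two edges. Put
$$Z_k'=\sum_{v\text{ on side }k}\gamma'_v\,\Psi_v\cdot\eta_v .$$

Expand $\prod_i\{1+\epsilon_0Z_1(u_i)Z_2(u_i)\}$ over sets of edges. A term has mean zero unless it has even degree in the signs of each cluster. On a tree, only the empty set therefore contributes to the normalizing constant. After multiplication by $Z'_k(u_i)Z_k'(u_j)$, only the path between the side-$k$ clusters of $i$ and $j$ contributes. Using $K_k(i,i)=2$, we obtain for $i\ne j$
$$\mathbb E_GZ_k'(u_i)Z_k'(u_j)=\begin{cases}2\epsilon_0^2K_k(i,j)&\text{if }i,j\text{ share a side-}k\text{ cluster},\\4\epsilon_0^2K_{3-k}(i,j)&\text{if they share a cluster on the other side.}\end{cases}$$
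In the remaining case, $i$ and $j$ are the ends of a path with middle edge $l$, where, say, $i$ and $l$ share a side-1 cluster. The expectation is then $2\epsilon_0^2K_1(i,l)K_2(l,j)$ for both values of $k$.

In every case, the expectation for $k=1$ minus that for $k=2$ equals $-2\epsilon_0^2\{K_1(i,j)-K_2(i,j)\}$. All odd moments of $Z_k'$ vanish, by the symmetry $\eta\mapsto-\eta$. Set
$$X_k=X_k^0+\epsilon_0^{-1}\sqrt{\Lambda/2}\;Z_k' .$$
Then (A.7) still holds. By (A.10), on trees with at most three edges the vectors $(F_{1i})$ and $(F_{2i})$ have the same means, off-diagonal covariances, and third cumulants. This proves (b). ■

### Proof of Theorem 2

Rescale so that $\overline\sigma=1$. It suffices to prove the two terms separately and use the candidates for the larger one. We begin with the second term. We may assume $d>2\beta$, since otherwise the first term dominates it. For $d\le4\beta$, part (b) follows from part (a), so in (b) we assume $d>4\beta$.

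*Two hypotheses.* Use the corresponding part of Lemma 3, and let $r=c_1h^\beta$. Consider
$$H_1:\ f_c=f_t=rX_1,\qquad\qquad H_2:\ f_c=rX_2,\quad f_t=rX_2+r .$$
Under both, take $p_T=W_T/\int W_T$. The outcomes are Gaussian in part (a) and take the values $\pm1$ in part (b). For small $c_1$, every realization satisfies the conditions of the theorem, with $\kappa$ the ratio of the kernel bounds in Lemma 3(b). The two treatment effects are the constants $0$ and $r$.

We pass to a more informative experiment. Scale the kernels by a constant so that $W_t+W_c<1$. Draw $N=\lceil C_1n\rceil$ uniform points. Given the labels, mark each point $t$, $c$, or $o$ with probabilities $W_t$, $W_c$, and $W_o=1-W_t-W_c$. Observe all positions and marks, and the outcomes at points marked $t$ or $c$.

For large $C_1$, the event $\Omega$ that each group has at least $n$ points has probability tending to one, uniformly in the labels. Given the labels and $\Omega$, the first $n$ points of each group are a sample from the original model. It therefore suffices to show that the two mixtures in the larger experiment are close.

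*Counting components.* The positions and marks have the same law under both hypotheses. Join two points when their edges share a vertex. Given the positions and marks, different components have independent outcomes. Call a component *good* if it is a tree with at most $m$ points. Let $N_{\rm bad}$ count the points outside good components.

Suppose $nh^d\le1$. By a union bound over spanning trees, for each fixed $k$ the expected number of points in components of size at least $k$ is at most $Cn(nh^d)^{k-1}$.

Now take a component with $k\le m$ points that is not a tree, and let it have $k_1$ and $k_2$ clusters on the two sides. Then $k_1+k_2\le k$. All its points agree to within $Ch$ in the $2d-p'$ shared coordinates. Points in a common cluster also agree to within $Ch$ in the other $p'-d$ coordinates of that side. For $k$ specified points, this has probability at most
$$Ch^{(k-1)(2d-p')+(2k-k_1-k_2)(p'-d)}\le Ch^{(k-2)d+p'}.$$
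It follows that
$$\mathbb EN_{\rm bad}\le C\{n^2h^{p'}+n(nh^d)^m\}.\tag{A.11}$$

*Comparing outcomes.* Given the marks, the labels of a component are tilted by the product of its kernels. Expand every factor $W_o=1-W_t-W_c$. Each resulting term is the kernel product of a marked subpattern containing all points with observed outcomes, and it factorizes over connected pieces. In a good component those pieces are trees. The identities of Lemma 3 therefore hold for the conditional law given the marks.

Write $d_H^2$ for squared Hellinger distance. Convexity of the Kullback–Leibler divergence bounds the contribution of any component by $Cr^2$ per point.

Suppose a component has at most $m$ points, and the mixed moments of $(F_{1i})$ and $(F_{2i})$ agree through order $j$. For Gaussian outcomes, its contribution is at most $Cr^{2j+2}$. To see this, expand $\exp(rF\cdot y-r^2|F|^2/2)$ in $r$. Relative to the standard normal law, the two mixture densities differ by at most $Cr^{j+1}e^{C|y|}$, and each is at least $ce^{-C|y|}$. Their $\chi^2$ divergence is thus $O(r^{2j+2})$.

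For binary outcomes at $k$ points, the conditional probabilities are $2^{-k}\,\mathbb E\prod_i(1+ry_iF_i)$. By Lemma 3(b), they agree exactly on good components with at most three points. On other good components they differ by $O(r^2)$, which contributes $O(r^4)$.

Summing over components and averaging over positions and marks gives
$$d_H^2\le Cr^2\{n^2h^{p'}+n(nh^d)^m\}+\begin{cases}C(nr^{2q+2}+n^2h^dr^4)&\text{in (a)},\\Cn^4h^{3d}r^4&\text{in (b)}.\end{cases}\tag{A.12}$$

Take $1/h=\lceil n^s\rceil$, where $s=2/(2\beta+d_*)$ if $d_*<2d-2\beta$, and $s=1/d+\epsilon/2$ otherwise. In both cases $s>1/d$ and $s\ge2/(2\beta+d_*)$. Choose fixed $m$ and $q$ so large that the terms involving them tend to zero. In part (b), $s$ and $m$ do not depend on $\epsilon$, so neither does $\kappa$.

The other terms in (A.12) are at most $Cc_1^2$. This follows from $d_*\le p'$, together with $d_*\le d+2\beta$ in (a) and $d_*\le3d/2$ in (b). For small $c_1$, the total variation distance between the mixtures is at most $1/2$. Le Cam's two-hypothesis argument gives risk at least $cr^2$, which is the second term of the theorem.

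*The first term.* Put $\ell=\log J$ and $k=\lfloor(\log_2J)^{1/d}\rfloor$. Divide the first $d$ coordinates into $k^d$ equal cubes. On cube $b$, choose a bump $0\le\phi_b\le1$ with gradient $O(k)$ and $\|\phi_b\|_2^2\ge c/\ell$. Use the candidates
$$\Delta_\omega=r\sum_b\phi_b\,I(\omega_b=2),\qquad\omega\in\{1,2\}^{k^d},$$
repeating some if necessary. By Assouad's lemma (Tsybakov, 2009), the risk is at least $cr^2$ if changing one $\omega_b$ changes the law of the data by at most $1/2$ in total variation.

With uniform designs, Gaussian errors, and $f_c=0$, such a change has Kullback–Leibler divergence at most $Cnr^2/\ell$. This gives the bound $c\ell/n$.

Next take $1/h=\lceil(n^2/\ell)^{1/(2\beta+d)}\rceil$. If $nh^d>1$, then $h^{2\beta}\le\ell/n$ and we are done. Otherwise $k\le C/h$. Use Lemma 3(a) with $I_2=I_1$, which does not affect its proof, and set
$$r=c_1h^\beta,\qquad f_c=r\sum_b\phi_bX_{\omega_b},\qquad f_t=f_c+\Delta_\omega .$$
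Changing $\omega_b$ alters the means only in cube $b$. Each isolated point there contributes $O(r^{2q+2})$, and each other point there contributes $O(r^2)$. Hence
$$d_H^2\le C(nr^{2q+2}+n^2h^dr^2)/\ell .$$
This is small for a fixed large $q$ and a small $c_1$. We obtain the bound $c(\ell/n^2)^{2\beta/(2\beta+d)}$, even with the subspace known. ■

### Proof of Theorem 3

If $d\le2\beta$ or $d_{\rm lin}=2d-2\beta$, use the weights of Step 5 with $\phi=1$, and subtract $n^{-1}\sum_{T_i=c}w_iY_i$ from the treated mean. The bound on (1) gives risk at most $C\rho_n(d_{\rm lin})\log^2n$.

Otherwise $d_{\rm lin}=p$. Average the pair differences for the last partition in Step 4(a), returning zero if no pairs are available. By (A.1) and (A.4), outside a design event of probability $O(1/n)$, the conditional variance and squared bias are $O(\rho_n(p)\log n)$. On that event they are bounded. Both estimators are linear.

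For the lower bound, the case $d\le2\beta$ is the usual bound for a normal mean. For $d>2\beta$, use the two Gaussian hypotheses above, choosing $s$ and $m$ with $d_{\rm lin}$ in place of $d_*$. By (A.11), $r^2\,\mathbb EN_{\rm bad}\le C$.

Let a linear estimator $\hat\tau$ have maximal risk $\delta^2$. Its conditional variance gives $\mathbb E[I(\Omega)\sum_{i\ge1}w_i^2]\le\delta^2$. The weights have the same law under both hypotheses. Given the positions and marks, the mean outcomes agree on good components and differ by $O(r)$ elsewhere. By the Cauchy–Schwarz inequality,
$$rP(\Omega)-2\delta\le\big|\mathbb E_{H_2}\hat\tau I(\Omega)-\mathbb E_{H_1}\hat\tau I(\Omega)\big|\le Cr\delta\sqrt{\mathbb EN_{\rm bad}}\le C\delta .$$
Thus $\delta^2\ge cr^2\ge cn^{-\epsilon}\rho_n(d_{\rm lin})$. ■
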